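\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Next}{\textsc{Next}}

\begin{document}

\title{Coalescent Rejection Sampling:\\ Exact Simulation in Linear Time up to the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coalescent Rejection Sampling is a new exact sampler for the latent states of a hidden Markov model on a general state space, indexed by a chain or by a tree with $T$ vertices. We assume that the incremental importance weights lie between two known positive constants of ratio $\kappa$. For such weights, Ensemble Rejection Sampling costs $O(T^{3})$ on a chain. We determine the optimal expected cost on every tree of bounded degree, up to a factor $T^{\varepsilon}$: it is $\sum_{u,v}\theta^{d(u,v)}$, where $\theta=(\kappa-1)/(\kappa+1)$. If each vertex has at most $b$ children, our sampler costs $O(T)$ whenever $b\theta^{2}<1$. This covers all chains, as well as trees beyond the uniqueness threshold. The condition is sharp: when $b\theta^{2}\geq1$ no exact sampler has linear worst-case cost, and the optimal exponent is $2+2\log_{b}\theta<2$.
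\end{abstract}

{\small Keywords:} Bernoulli factory; Exact simulation; Hidden Markov trees; Kesten--Stigum threshold; Kingman's coalescent; State-space models.

\section{Introduction}

A rejection sampler turns proposals into exact draws without knowing the normalizing constant of the target, but its acceptance rate is usually exponentially small when the target is a product of many local factors. Dynamic programming removes this difficulty if the factors lie along a chain or a tree and the states take few values. For general states, the integrals it calls for are unavailable.

Let $V$ be a tree with $T\geq2$ vertices, root $o$ and graph distance $d$. Each vertex has at most $b$ children, and $v^{-}$ is the parent of $v$. For probability measures $q_{v}$ on a standard Borel space $\mathcal{X}$, we wish to sample from
\begin{equation}
\pi(\dd x)\propto w_{o}(x_{o})\prod_{v\neq o}w_{v}(x_{v^{-}},x_{v})\prod_{v\in V}q_{v}(\dd x_{v}),\qquad1\leq w_{v}\leq\kappa,\label{eq:target}
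\end{equation}
where $\kappa>1$ is known. Weights with known bounds $0<\underline{w}<\overline{w}$ reduce to this form with $\kappa=\overline{w}/\underline{w}$. We charge one unit for a draw from some $q_{v}$, an evaluation of a weight, a uniform variate or an elementary operation on real numbers. For $b=1$ and $w_{t}=f(x_{t}|x_{t-1})g(y_{t}|x_{t})/q_{t}(x_{t})$, the target is the smoothing distribution of a state-space model.

Deligiannidis, Doucet and Rubenthaler \citep{DDR} built Ensemble Rejection Sampling (ERS) on the embedded hidden Markov models of \citep{Neal}. Their Proposition 4 gives expected cost $O(T^{3})$ on a chain with weights bounded above and below, and they mention an extension to trees without analyzing it. Other exact samplers for chains use branching particle systems \citep{ACDR} or atomic regeneration \citep{LDL}, the latter at cost $O(T^{2})$ under regularity assumptions. For scalar log-concave models, Chan \citep{Chan} obtains $O(T^{3/2})$ per draw after an $O(T^{2})$ set-up. Particle methods on trees \citep{Ihler,Lindsten} are approximate. Fast exact samplers are known for finite spin systems \citep{AJ,FGY} and hard spheres \citep{AGPP} under strong spatial mixing, and for marginals of antiferromagnetic two-spin systems throughout the strict uniqueness region \citep{DT}. These results make linear cost plausible on a chain. They rely, however, on distant boundary values having little influence in the worst case. For the class (\ref{eq:target}), this influence decays exponentially only under the uniqueness condition $b\theta<1$, where
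\[
\theta:=\frac{\kappa-1}{\kappa+1}.
\]

Our scheme, Coalescent Rejection Sampling (CRS), needs no such condition. Its basic step produces a large batch of exactly independent draws at a vertex from a small ensemble of draws at each of its distant descendants. Reusing an ensemble causes both bias and dependence. We remove both by weighting the ensemble with Kingman's coalescent, run for a random time, and applying a single accept/reject test to the whole batch. The test is a continuous-time, many-output relative of the increasing lower approximations used in Bernoulli factories \citep{LKPR,NP}. A link between such factories and Wright--Fisher diffusions appears in \citep{KLS}, where factories are used to construct dual processes.

The cost is governed by the variance of the total magnetization of an Ising model on $V$,
\[
\chi(a):=\sum_{u,v\in V}a^{d(u,v)}.
\]
Our main result, Proposition \ref{prop:main}, is that CRS has expected cost $O(\chi(\vartheta))$ for any fixed $\vartheta\in(\theta,1)$. Conversely, every exact sampler needs $\Omega(\chi(\theta))$ weight evaluations in the worst case, on every tree (Proposition \ref{prop:lower}). It follows that linear cost is achievable over the class (\ref{eq:target}) if and only if $b\theta^{2}<1$ (Proposition \ref{prop:KS}). This is the Kesten--Stigum threshold of reconstruction theory \citep{EKPS}. Otherwise the optimal exponent is $2+2\log_{b}\theta$. In particular, $O(T^{3})$ becomes $O(T)$ on a chain, and the cost is subquadratic for every $b$ and $\kappa$.

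Section \ref{sec:block} constructs the basic step on a block of bounded height. Section \ref{sec:tree} assembles the blocks and proves the upper and lower bounds. Section \ref{sec:examples} gives two examples. Throughout, $C$ is a computable constant that depends only on $(\kappa,b)$ and may change from one occurrence to the next.

\section{Coalescent Rejection Sampling: Single Block\label{sec:block}}

\subsection{Set-up and algorithm}

Fix $L\geq1$ and a vertex $c$. The \emph{block} $U$ consists of $c$ and its descendants within distance $L$. Its boundary $\partial$ is the possibly empty set of those at distance exactly $L$. For a family $\mu=(\mu_{u})_{u\in\partial}$ of probability measures, put
\[
\pi_{\mu}(\dd x)\propto\prod_{v\in U\setminus\{c\}}w_{v}(x_{v^{-}},x_{v})\prod_{v\in U\setminus\partial}q_{v}(\dd x_{v})\prod_{u\in\partial}\mu_{u}(\dd x_{u}).
\]
Define
\begin{equation}
\sigma:=2\kappa^{b+1}\theta^{L-1},\qquad M:=\lfloor1/(32\kappa^{2}\sigma^{2})\rfloor,\label{eq:M}
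\end{equation}
and take $L$ large enough that $M\geq1$. Then $\sigma\leq1$ and $\theta^{-2L}/C\leq M\leq\theta^{-2L}$. Given functions $h_{1},\ldots,h_{M}:\mathcal{X}\to[1/(2\kappa),1/2]$ that can be evaluated at unit cost, write
\[
p_{i}(\mu):=\E_{\pi_{\mu}}[h_{i}(X_{c})],\qquad\Pi_{p}(z):=\prod_{i=1}^{M}p_{i}^{z_{i}}(1-p_{i})^{1-z_{i}},\quad z\in\{0,1\}^{M}.
\]
We have access to independent i.i.d.\ sequences with unknown laws $\eta=(\eta_{u})_{u\in\partial}$. The aim is to sample exactly from $\Pi_{p(\eta)}$ while reading few terms of these sequences. The effort is divided among them by numbers $\beta_{u}>0$ with $\sum_{u\in\partial}\beta_{u}\leq1$.

In Kingman's coalescent on $\mathbb{N}$, each pair of lineages merges at rate one. At time $\tau>0$ it has finitely many classes, with asymptotic frequencies $\omega_{1},\ldots,\omega_{N_{\tau}}$. Give these classes i.i.d.\ marks $Y_{j}\sim\nu$, and let $\mathsf{K}_{\tau}(\nu)$ be the law of the \emph{ensemble} $\sum_{j}\omega_{j}\delta_{Y_{j}}$. We use three classical facts \citep{DK,EG,Kingman}.
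\begin{enumerate}
\item[(K1)] Given the ensemble, the marks of individuals $1,2,\ldots$ are i.i.d.\ draws from it. They can be generated one at a time. Lineage $n$ merges at rate one with each ancestral lineage of the first $n-1$ individuals. It inherits a mark if it merges before time $\tau$, and otherwise receives a new draw from $\nu$. This takes $O(n)$ operations.
\item[(K2)] $\E[N_{\tau}]\leq(1-e^{-\tau/2})^{-1}\leq1+2/\tau$. This follows from Jensen's inequality and the death rates $\binom{n}{2}$.
\item[(K3)] If $\nu$ has finite support, $\mathsf{K}_{\tau}(\nu)$ is the law at time $\tau$ of the Wright--Fisher diffusion $(\nu_{\tau})$ started at $\nu$. This is a continuous martingale with $\dd\langle\nu_{\tau}(f),\nu_{\tau}(g)\rangle=\{\nu_{\tau}(fg)-\nu_{\tau}(f)\nu_{\tau}(g)\}\dd\tau$.
\end{enumerate}
For $t\in(0,1]$, let $\mu^{t}$ have independent components $\mu_{u}^{t}\sim\mathsf{K}_{\beta_{u}t}(\eta_{u})$. Our proposal is $\Pi_{p(\mu^{t})}$.

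The acceptance rule involves the drift and covariance of $t\mapsto p(\mu^{t})$. Fix $\mu$, write $p=p(\mu)$, and let $\E_{u}$ be expectation under the law defined like $\pi_{\mu}$ with the leaf $u\in\partial$ and its weight deleted. Set $m_{u}:=\int\E_{u}[w_{u}(X_{u^{-}},y)]\mu_{u}(\dd y)$ and
\begin{align*}
\rho_{u}(y)&:=\frac{\E_{u}[w_{u}(X_{u^{-}},y)]}{m_{u}}, & g_{u,i}(y)&:=\frac{\E_{u}[(h_{i}(X_{c})-p_{i})\,w_{u}(X_{u^{-}},y)]}{m_{u}},\\
D_{i}&:=-\sum_{u\in\partial}\beta_{u}\,\mu_{u}(\rho_{u}g_{u,i}), & \Sigma_{ij}&:=\sum_{u\in\partial}\beta_{u}\,\mu_{u}(g_{u,i}g_{u,j}).
\end{align*}
Note that $\rho_{u}\leq\kappa$, $\mu_{u}(\rho_{u})=1$ and $\mu_{u}(g_{u,i})=0$. The Gram matrix $Q_{ij}:=q_{c}(h_{i}h_{j})$ does not depend on $\mu$. As functions of $(z,p)$, define
\[
s_{i}:=\frac{1}{p_{i}+z_{i}-1},\qquad W:=s^{\top}Qs,\qquad\Lambda:=3+4\sigma^{2}W,\qquad\Psi_{t}:=\log\Pi_{p}(z)-t\Lambda.
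\]
With derivatives taken in $p$, we have $s=\nabla\log\Pi_{p}(z)$. Let
\begin{equation}
r_{t}(z,\mu):=\Lambda-D^{\top}\nabla\Psi_{t}-\tfrac{1}{2}\nabla\Psi_{t}^{\top}\Sigma\,\nabla\Psi_{t}-\tfrac{1}{2}\operatorname{tr}(\Sigma\nabla^{2}\Psi_{t}).\label{eq:r}
\end{equation}
Finally, put $A_{t}(z,\mu):=e^{-t\Lambda}r_{t}/14$ for $t<1$, $A_{1}(z,\mu):=e^{-\Lambda}/14$, and
\[
\overline{A}_{t}(\mu):=\sum_{z}\Pi_{p(\mu)}(z)A_{t}(z,\mu).
\]
The factor $e^{-t\Lambda}$ damps the proposal enough that its mean lies below the target. The term $r_{t}$ restores the missing mass through smaller values of $t$, that is, through larger ensembles. These quantities are never computed: Section \ref{sec:impl} carries out Step 3 below by simulation.

\begin{algorithm}[H]
\caption{\textbf{Coalescent Rejection Sampling: Single Block}\label{alg:block}}
\begin{enumerate}
\item With probability $1/2$ set $t=1$. Otherwise draw $t$ uniformly from $(0,1)$.
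\item Start new ensembles $\mu=\mu^{t}$, to be sampled on demand by (K1).
\item With probability $\overline{A}_{t}(\mu)$, output $Z$ with law $\Pi_{p(\mu)}(z)A_{t}(z,\mu)/\overline{A}_{t}(\mu)$. Failing that, begin a new round at Step 1.
\end{enumerate}
\end{algorithm}

\subsection{Proof of correctness}

We first check that Step 3 is well defined.

\begin{prop}\label{prop:bounds}
For all $\mu$, $z$ and $t\in[0,1]$, we have $1\leq r_{t}\leq2\Lambda$ and $e^{-7/2}/14\leq\overline{A}_{t}(\mu)\leq1/2$.
\end{prop}

\begin{proof}
For $a\in\mathbb{R}^{M}$, let $h=\sum_{i}a_{i}h_{i}$ and $\|a\|_{Q}^{2}=a^{\top}Qa=q_{c}(h^{2})$. We begin by showing that
\begin{equation}
|a^{\top}D|\leq\sigma\|a\|_{Q},\qquad0\leq a^{\top}\Sigma a\leq\sigma^{2}\|a\|_{Q}^{2}.\label{eq:influence}
\end{equation}
Let $c=v_{0},v_{1},\ldots,v_{L}=u$ be the path to some $u\in\partial$. Under $\pi_{\mu}$, the sequence $X_{v_{L}},\ldots,X_{v_{0}}$ is a Markov chain. Its kernel from $X_{v_{j}}$ to $X_{v_{j-1}}$ has the form $P_{j}(y,\dd x)\propto w_{v_{j}}(x,y)\nu_{j}(\dd x)$, where $\nu_{j}$ does not depend on $y$.

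The density of $P_{j}(y,\cdot)$ with respect to $P_{j}(y',\cdot)$ has mean one and takes values in some interval $[\lambda,\lambda\kappa^{2}]$. By convexity of $x\mapsto(x-1)_{+}$, the total variation distance between these measures is at most
\[
\frac{(1-\lambda)(\lambda\kappa^{2}-1)}{\lambda(\kappa^{2}-1)}=\frac{\kappa^{2}+1-\lambda\kappa^{2}-\lambda^{-1}}{\kappa^{2}-1}\leq\theta.
\]
So each $P_{j}$ contracts the oscillation $\sup-\inf$ of a function by a factor $\theta$, which is Hopf's inequality \citep{Hopf}. Moreover, the density of $P_{1}(y,\cdot)$ with respect to $q_{c}$ is proportional to a product of at most $b$ functions with values in $[1,\kappa]$, one for each child of $c$. It is thus at most $\kappa^{b}$, and $|P_{1}h|\leq\kappa^{b}\|a\|_{Q}$. Hence $\phi=P_{L}\cdots P_{1}h$ has oscillation at most $2\kappa^{b}\theta^{L-1}\|a\|_{Q}$, and
\[
\Big|\sum_{i}a_{i}g_{u,i}(y)\Big|=\rho_{u}(y)\,\big|\phi(y)-\E_{\pi_{\mu}}[\phi(X_{u})]\big|\leq\sigma\|a\|_{Q}.
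\]
As $\mu_{u}(\rho_{u})=1$ and $\sum_{u}\beta_{u}\leq1$, this proves (\ref{eq:influence}).

Write $k=2\kappa$, so that $|s_{i}|\leq k$ and $\epsilon:=k^{2}\sigma^{2}M\leq1/8$. Since $Q$ is positive semidefinite with entries in $[0,1]$, we have $\|a\|_{Q}\leq\sum_{i}|a_{i}|$ and $|(Qs)_{i}|\leq\sqrt{W}\leq kM$. Also $|\Sigma_{ij}|\leq\sigma^{2}$ by (\ref{eq:influence}). From $\partial_{i}s_{i}=-s_{i}^{2}$ we get
\[
\partial_{i}W=-2s_{i}^{2}(Qs)_{i},\qquad\partial_{ij}W=2s_{i}^{2}s_{j}^{2}Q_{ij}+4\delta_{ij}s_{i}^{3}(Qs)_{i}.
\]
Therefore $\|\nabla W\|_{Q}\leq2k^{2}M\sqrt{W}$ and $\sum_{i,j}|\partial_{ij}W|\leq6k^{4}M^{2}$. As $\nabla\Psi_{t}=s-4t\sigma^{2}\nabla W$,
\[
\|\nabla\Psi_{t}\|_{Q}\leq(1+8\epsilon)\sqrt{W}\leq2\sqrt{W},\qquad|\operatorname{tr}(\Sigma\nabla^{2}\Psi_{t})|\leq\epsilon+24\epsilon^{2}\leq\tfrac{1}{2}.
\]
Substituting in (\ref{eq:r}) and using (\ref{eq:influence}) gives
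\[
|r_{t}-\Lambda|\leq2\sigma\sqrt{W}+2\sigma^{2}W+\tfrac{1}{4}\leq3\sigma^{2}W+\tfrac{5}{4}\leq\Lambda-1,
\]
so $1\leq r_{t}\leq2\Lambda$. Under $\Pi_{p}$ the $s_{i}$ are independent and centred. Hence $W$ has mean at most $k^{2}M$, and $\Lambda$ has mean at most $7/2$. The bounds on $\overline{A}_{t}$ follow from $e^{-\Lambda}\leq14A_{t}\leq2\Lambda$ and Jensen's inequality.
\end{proof}

\begin{prop}\label{prop:block}
Each round of Algorithm \ref{alg:block} succeeds with probability $1/28$, and the output has law $\Pi_{p(\eta)}$.
\end{prop}

\begin{proof}
Fix $z$ and let $F_{t}(\mu)=\exp\Psi_{t}(z,p(\mu))$. We claim that
\begin{equation}
\Pi_{p(\eta)}(z)=\E[F_{1}(\mu^{1})]+\int_{0}^{1}\E[F_{t}(\mu^{t})\,r_{t}(z,\mu^{t})]\,\dd t.\label{eq:mixture}
\end{equation}
The right side is $28$ times the probability that a round outputs $z$, so the proposition follows from this identity.

Suppose first that each $\eta_{u}$ has finite support. By (K3), we may realize the $\mu_{u}^{t}$ as independent Wright--Fisher diffusions with speeds $\beta_{u}$. Write $p_{i}=\gamma_{i}/\gamma$, where $\gamma(\mu)\geq1$ is the normalizing constant of $\pi_{\mu}$ and $\gamma_{i}(\mu)$ is the unnormalized integral of $h_{i}(x_{c})$. Both are linear in each $\mu_{u}$, so It\^{o}'s formula produces no second-order terms for them:
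\[
\frac{\dd\gamma}{\gamma}=\sum_{u}\sum_{y}\rho_{u}(y)\,\dd\mu_{u}^{t}(y),\qquad\frac{\dd\gamma_{i}-p_{i}\,\dd\gamma}{\gamma}=\sum_{u}\sum_{y}g_{u,i}(y)\,\dd\mu_{u}^{t}(y).
\]
Now $\gamma\,\dd p_{i}=\dd\gamma_{i}-p_{i}\,\dd\gamma-\dd\langle p_{i},\gamma\rangle$ and $\mu_{u}(g_{u,i})=0$. Thus $p(\mu^{t})$ has drift $D$ and infinitesimal covariance $\Sigma$. It stays in $[1/(2\kappa),1/2]^{M}$, where $\Psi_{t}$ is smooth. A second use of It\^{o}'s formula shows that $F_{t}(\mu^{t})$ has drift $-F_{t}r_{t}$. All coefficients are bounded, and taking expectations gives (\ref{eq:mixture}).

For general $\eta$, replace each $\eta_{u}$ by the empirical measure $\eta_{u}^{(n)}$ of $n$ independent draws, apply (\ref{eq:mixture}), and average over the draws. The estimates $\gamma(\eta^{(n)})$ and $\gamma_{i}(\eta^{(n)})$ are unbiased with variance $O(1/n)$, so the left side tends to $\Pi_{p(\eta)}(z)$. On the right, for fixed $t>0$, the ensembles use finitely many marks, each picked uniformly among $n$ draws. With probability tending to one no draw is picked twice, and on that event the marks are independent with laws $\eta_{u}$. The averaged law of the ensembles therefore converges in total variation to that of $\mu^{t}$. The integrands are uniformly bounded, so dominated convergence completes the proof.
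\end{proof}

\subsection{Implementation and cost\label{sec:impl}}

An \emph{$a$-coin} is a procedure that returns heads with probability $a$. We need one result on Bernoulli factories. For unknown $a\in[0,1/3]$, a $2a$-coin can be simulated from a number of $a$-coins whose tail is exponentially bounded, uniformly in $a$ \citep[Theorem 1]{NP}. In the implementation of \citep{LKPR}, the number of operations is polynomial in the number of coins used. We call this \emph{doubling}.

\begin{prop}\label{prop:cost}
There is a constant $C_{1}=C_{1}(\kappa,b)$ such that Algorithm \ref{alg:block} can be implemented with, in expectation, at most $C_{1}L/\beta_{u}$ draws from each $\eta_{u}$ and at most $C_{1}^{L}$ other operations.
\end{prop}

\begin{proof}
Condition on $(t,\mu)$, and for now charge one unit for a draw from $\mu_{u}$. Call a procedure \emph{affordable} if its cost has second moment at most $C^{L}$. Call a quantity \emph{estimable} if an affordable procedure returns an unbiased estimate of it whose modulus is at most a known $R\leq C^{L}$. These bounds are to be uniform in all arguments.

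Suppose a procedure makes $J$ subroutine calls, and that the cost of each has second moment at most $K^{2}$ given the past. The total cost of the calls is a predictable part, at most $KJ$, plus a martingale of second moment at most $K^{2}\E[J]$. Its $L^{2}$ norm is therefore at most $2K\|J\|_{2}$. In particular, affordable procedures can be nested a bounded number of times. We use four rules.
\begin{enumerate}
\item[(a)] Sums of at most $C^{L}$ estimable quantities, products of two, and integrals against $\mu_{u}$ or $q_{c}$ are estimable. For products, use independent estimates.
\item[(b)] If $a$ has an affordable unbiased estimate $Y\in[1,2\kappa]$, there is an affordable $1/a$-coin. Draw $Y$ and a uniform $\xi$ on $(0,2\kappa)$ until $\xi\leq Y$, and report whether $\xi\leq1$. This is a race as in \citep{LDL}.
\item[(c)] If $a\geq1$ is estimable with bound $R$, there is an affordable $a/R$-coin. Let $Y$ be the average of $\lceil R^{2}\rceil$ estimates, divided by $R$. Then
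\[
\E[Y_{-}]\leq\E|Y-a/R|\leq1/R\leq a/R=\E[Y_{+}]-\E[Y_{-}],
\]
so $y:=\E[Y_{-}]/\E|Y|\leq1/3$. Drawing $Y$ and flipping a $|Y|$-coin gives an $\E|Y|$-coin, and $\E|Y|\geq1/R$. Repeating this until heads appears and reporting whether $Y<0$ gives a $y$-coin. Since $a/R=(1-2y)\E|Y|$, one doubling suffices.
\item[(d)] In the setting of (c), there is an affordable $e^{-ta}$-coin. Flip a Poisson$(tR)$ number of $a/R$-coins and report whether all are tails, as in \citep{BPR}.
\end{enumerate}

We can sample $\pi_{\mu}$, with or without a leaf deleted, by nested rejection. At a vertex $v$, draw $x_{v}$ from $q_{v}$ or $\mu_{v}$, sample the subtrees of its children $v'$ recursively, and accept with probability $\prod_{v'}\{w_{v'}(x_{v},x_{v'})/\kappa\}\geq\kappa^{-b}$. Each of the $L$ levels multiplies the $L^{2}$ norm of the cost by at most $C$, so this is affordable. Sampling from $\Pi_{p(\mu)}$ is then affordable too.

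Rule (b), applied to $w_{u}$, $2\kappa h_{i}$ and $2(1-h_{i})$, shows that $1/m_{u}$ and $s_{i}$ are estimable. By (a), so are $Q_{ij}$, $\rho_{u}(y)$, $g_{u,i}(y)$, $D_{i}$ and $\Sigma_{ij}$. Both $\Lambda$ and $r_{t}$ are polynomials of bounded degree in $s,Q,D,\Sigma$, with $M^{O(1)}$ terms and bounded known coefficients. They are therefore estimable, and both are at least one. Rules (c) and (d) now give an affordable $2^{-n}A_{t}(z,\mu)$-coin, for a known integer $n\leq CL$ that does not depend on $(t,z,\mu)$.

A \emph{trial} draws $z\sim\Pi_{p(\mu)}$ and flips this coin. It succeeds with probability $2^{-n}\overline{A}_{t}\geq C^{-L}$. Since $\overline{A}_{t}\leq1/2$, a nest of $n$ doublings converts trials into an $\overline{A}_{t}$-coin, and multiplies the $L^{2}$ norm of the cost by at most $C^{n}$. If this coin shows heads, we run fresh trials until one succeeds and output its $z$. This performs Step 3 exactly, in $J$ operations with $\E[J^{2}\mid t,\mu]\leq K^{2}$, where $1\leq K\leq C^{L}$.

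By (K1), generating the draws from the ensembles on demand raises the cost of the round to $O(J^{2})$. The round uses at most $\min(J,N_{\beta_{u}t})$ draws from $\eta_{u}$. Given $t$, (K2) bounds the mean of this number by $(3/\beta_{u})\min(K,1/t)$. Averaging over $t$ gives at most $3(1+\log K)/\beta_{u}\leq CL/\beta_{u}$. The rounds are i.i.d.\ and their expected number is $28$, so Wald's identity finishes the proof.
\end{proof}

Drawing the $M$ coins separately by nested rejection would use at least $M$ draws from each $\eta_{u}$. With $\beta_{u}=b^{-L}$, Algorithm \ref{alg:block} uses only $O(L(b\theta^{2})^{L})$ draws from each $\eta_{u}$ per coin. This ratio is the origin of the threshold.

\section{Coalescent Rejection Sampling: Whole Tree\label{sec:tree}}

\subsection{Algorithm}

Define probability measures from the leaves upwards by
\begin{equation}
\eta_{v}(\dd x)\propto q_{v}(\dd x)\prod_{c:\,c^{-}=v}\int w_{c}(x,y)\,\eta_{c}(\dd y).\label{eq:filter}
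\end{equation}
Under $\pi$, the law of $X_{o}$ is proportional to $w_{o}(y)\eta_{o}(\dd y)$. Given the coordinates outside the subtree of $v\neq o$, the law of $X_{v}$ is proportional to $w_{v}(X_{v^{-}},y)\eta_{v}(\dd y)$. It is thus enough to supply i.i.d.\ draws from each $\eta_{v}$. Algorithm \ref{alg:block} is suited to this task because, in the block rooted at $c$ with boundary measures $\eta_{u}$, the marginal at $c$ is $\eta_{c}$.

Fix $\vartheta\in(\theta,1)$ and let $\ell=L+1$. Write $u\preceq v$ if $u$ is $v$ or a descendant of $v$, and let $\Delta_{v}=\{u\preceq v:d(u,v)=\ell\}$. This set is the disjoint union of the boundaries of the blocks rooted at the children of $v$. Put
\begin{equation}
S_{v}:=\sum_{u\preceq v}\vartheta^{d(u,v)},\qquad\beta_{u}:=\vartheta^{\ell}S_{u}/S_{v}\quad\text{for }u\in\Delta_{v}.\label{eq:beta}
\end{equation}
Then $\sum_{u\in\Delta_{v}}\beta_{u}\leq1$, and all the $S_{v}$ are found in one upward pass. Each vertex keeps a queue, initially empty.

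\begin{algorithm}[H]
\caption{\textbf{Coalescent Rejection Sampling: Whole Tree}\label{alg:tree}}
\begin{enumerate}
\item Visit the vertices in order of increasing depth. At $v$, call $Y=\Next(v)$ and set $X_{v}=Y$ with probability $w_{v}(X_{v^{-}},Y)/\kappa$, or $w_{o}(Y)/\kappa$ at the root. Repeat until $X_{v}$ is set.
\item Output $(X_{v})_{v\in V}$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textbf{The procedure} $\Next(v)$\label{alg:next}}
\begin{enumerate}
\item While the queue of $v$ is empty, run a \emph{batch}:
\begin{enumerate}
\item Draw independent candidates $Y^{1},\ldots,Y^{M}\sim q_{v}$.
\item For each child $c$ of $v$, obtain $Z^{c}$ from Algorithm \ref{alg:block} on the block rooted at $c$, with $h_{i}=w_{c}(Y^{i},\cdot)/(2\kappa)$. Whenever a draw from $\eta_{u}$ is needed, call $\Next(u)$.
\item Append to the queue, in order, every $Y^{i}$ such that $Z_{i}^{c}=1$ for all children $c$.
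\end{enumerate}
\item Remove and return the first element of the queue.
\end{enumerate}
\end{algorithm}

\subsection{Theoretical results}

\begin{prop}\label{prop:exact}
For any $L$ with $M\geq1$, Algorithm \ref{alg:tree} stops almost surely and its output has law $\pi$.
\end{prop}

\begin{proof}
Give each vertex an independent source of randomness for everything done in its batches other than the calls to $\Next$. Let $G_{v}$ be the set of $u\preceq v$ such that $\ell$ divides $d(u,v)$. Let $\mathbf{Y}_{v}$ be the sequence that would be obtained by calling $\Next(v)$ forever, starting from empty queues and making no other outside calls. It depends only on the sources in $G_{v}$.

We show by induction from the leaves that $\mathbf{Y}_{v}$ is well defined and i.i.d.\ with law $\eta_{v}$. The sequences $\mathbf{Y}_{u}$, $u\in\Delta_{v}$, are independent of one another and of the source of $v$. Each run of Algorithm \ref{alg:block} reads finitely many of their terms, and decides to read a term before seeing it. The unread terms therefore remain i.i.d.\ and independent of the completed runs. Hence the batches at $v$ are i.i.d. By Proposition \ref{prop:block}, given the candidates of a batch, they are retained independently, with probabilities
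\[
\prod_{c:\,c^{-}=v}\frac{1}{2\kappa}\int w_{c}(Y^{i},y)\,\eta_{c}(\dd y)\geq(2\kappa)^{-b}.
\]
This is ordinary rejection sampling for (\ref{eq:filter}), which completes the induction.

In Algorithm \ref{alg:tree}, every call to $\Next(v)$ occurs during the visit to $v$ or to an ancestor of $v$. Until the visit to $v$ ends, the procedures of $G_{v}\setminus\{v\}$ are reached only through $\Next(v)$. So $\Next(v)$ does return the successive terms of $\mathbf{Y}_{v}$. Before the visit to $v$, each decision to call it and each coordinate produced depend only on the terms already returned and on randomness outside $G_{v}$. The unread terms are thus i.i.d.\ with law $\eta_{v}$, independently of the earlier coordinates. Consequently $X_{v}$ is drawn from its conditional law under $\pi$, after at most $\kappa$ attempts on average.
\end{proof}

We come to the main result. Since $M\geq\theta^{-2L}/C$ for large $L$ and $\vartheta>\theta$, we can choose $L=L(\kappa,b,\vartheta)$ such that
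\begin{equation}
M\geq1,\qquad(2\kappa)^{b}C_{1}L/M\leq\vartheta^{2\ell}.\label{eq:L}
\end{equation}

\begin{prop}\label{prop:main}
Let $\vartheta\in(\theta,1)$ and let $L$ be the smallest integer satisfying (\ref{eq:L}). For every tree with at most $b$ children per vertex and every target (\ref{eq:target}), Algorithm \ref{alg:tree} returns an exact sample at expected cost at most
\[
K\,\chi(\vartheta)=K\sum_{u,v\in V}\vartheta^{d(u,v)},
\]
where $K$ depends only on $(\kappa,b,\vartheta)$.
\end{prop}

\begin{proof}
Let $n_{v}$ be the expected number of calls to $\Next(v)$, let $B_{v}$ be the expected number of batches at $v$, and put $e_{v}=n_{v}+M$. Whether a further batch is run at $v$ depends only on its earlier batches and on randomness outside $G_{v}$. Wald's identity therefore applies to sums over these batches.

A batch retains at least $M(2\kappa)^{-b}$ candidates on average, and fewer than $M$ remain in the queue at the end. Hence
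\[
B_{v}\leq(2\kappa)^{b}e_{v}/M.
\]
For $u\in\Delta_{v}$, the procedure $\Next(u)$ is called directly only by the visit to $u$ and by the batches at $v$. Proposition \ref{prop:cost}, (\ref{eq:L}) and (\ref{eq:beta}) give
\[
e_{u}\leq\kappa+M+\frac{C_{1}L}{\beta_{u}}B_{v}\leq\kappa+M+\frac{\vartheta^{2\ell}}{\beta_{u}}e_{v}=\kappa+M+\vartheta^{\ell}\frac{S_{v}e_{v}}{S_{u}}.
\]
If $u$ has depth less than $\ell$, then simply $e_{u}\leq\kappa+M$. Multiply by $S_{u}\geq1$ and iterate towards the root to obtain
\[
e_{u}\leq S_{u}e_{u}\leq(\kappa+M)\sum_{v:\,u\preceq v}\vartheta^{d(u,v)}S_{v}.
\]
Summing over $u$ yields $\sum_{u}e_{u}\leq(\kappa+M)\sum_{v}S_{v}^{2}$. If $v$ lies $j$ steps above the last common ancestor of $u$ and $u'$, then $d(u,v)+d(u',v)=d(u,u')+2j$. Thus
\[
\sum_{v}S_{v}^{2}=\sum_{u,u'}\ \sum_{v:\,u,u'\preceq v}\vartheta^{d(u,v)+d(u',v)}\leq\frac{\chi(\vartheta)}{1-\vartheta^{2}}.
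\]
Apart from the calls it makes, a batch costs at most $C^{L}$ on average. The total expected cost, including the set-up, is therefore at most $C^{L}\sum_{v}e_{v}$.
\end{proof}

The same functional bounds the cost of every exact sampler from below. This holds even if the $q_{v}$ are known completely and all operations other than weight evaluations are free. The argument is a form of the sequential Cram\'{e}r--Rao inequality \citep{Wolfowitz}, as used for decision trees in \citep{OS}.

\begin{prop}\label{prop:lower}
Fix any tree, and let every $q_{v}$ be uniform on $[0,1)$. Consider an algorithm that accesses the weights only by pointwise evaluation and samples (\ref{eq:target}) exactly for all weights with values in $[1,\kappa]$. The supremum $N^{*}$, over such weights, of its expected number of evaluations satisfies
\[
N^{*}\geq\frac{\chi(\theta)-T}{2}\geq\frac{\theta}{4}\,\chi(\theta).
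\]
\end{prop}

\begin{proof}
Cut $[0,1)$ into $n$ equal cells and draw independent fair signs $\epsilon_{v,j}$, for $v\in V$ and $j\leq n$. Write $\epsilon_{v}(x)=\epsilon_{v,j}$ if $x$ is in cell $j$, and $\bar{\epsilon}_{v}=n^{-1}\sum_{j}\epsilon_{v,j}$. Take $w_{o}=1$, and let $w_{v}(x,y)$ equal $\kappa$ if $\epsilon_{v^{-}}(x)=\epsilon_{v}(y)$ and $1$ otherwise.

Let $X$ be the output, $\zeta_{v}=\epsilon_{v}(X_{v})$ and $H=\sum_{v}\zeta_{v}$. Given the signs, exactness implies that $\zeta$ has law proportional to
\[
\prod_{v\neq o}(1+\theta\zeta_{v^{-}}\zeta_{v})\prod_{v}(1+\bar{\epsilon}_{v}\zeta_{v}).
\]
Hence $\E[H\mid\epsilon]=f(\bar{\epsilon})$ for a smooth function $f$ on $[-1,1]^{V}$ that does not depend on $n$. At $\bar{\epsilon}=0$ the $\zeta_{v}$ are centred, with $\E[\zeta_{u}\zeta_{v}]=\theta^{d(u,v)}$. Differentiating the law at this point gives $\sum_{v}\partial_{v}f(0)=\chi(\theta)$.

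Flipping $\epsilon_{v,j}$ changes $\bar{\epsilon}_{v}$ by $2/n$. By the mean value theorem, $\E[H\epsilon_{v,j}]=n^{-1}\E[\partial_{v}f(\xi)]$ for a random point $\xi$ within $2/n$ of $\bar{\epsilon}$. Since $\bar{\epsilon}\to0$ in probability as $n\to\infty$,
\[
\E\Big[H\sum_{v,j}\epsilon_{v,j}\Big]\to\chi(\theta),\qquad\E[H^{2}]\to\chi(\theta).
\]
Reveal the signs one at a time as they are needed: at most two for each evaluation, and then at most $T$ to determine $H$. The revealed set $I$ satisfies $\E|I|\leq2N^{*}+T$. Unrevealed signs remain fair, so they contribute nothing to the first expectation above. The running sum of the revealed signs is a martingale, whose final value has second moment $\E|I|$. By the Cauchy--Schwarz inequality,
\[
\Big(\E\Big[H\sum_{v,j}\epsilon_{v,j}\Big]\Big)^{2}\leq\E[H^{2}]\,(2N^{*}+T).
\]
Letting $n\to\infty$ gives $\chi(\theta)\leq2N^{*}+T$. The second inequality of the proposition follows from $\chi(\theta)-T\geq2\theta(T-1)\geq\theta T$.
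\end{proof}

It remains to compare the two bounds.

\begin{prop}\label{prop:KS}
Fix $\kappa$, $b$ and $\varepsilon>0$. For $\vartheta$ close enough to $\theta$, the following hold, with constants depending only on $(\kappa,b,\vartheta,\varepsilon)$.
\begin{enumerate}
\item[(i)] On every tree, CRS has expected cost $O(T^{\varepsilon}\chi(\theta))$. This is within a factor $O(T^{\varepsilon})$ of the best worst-case cost on that tree.
\item[(ii)] If $b\theta^{2}<1$, CRS has expected cost $O(T)$.
\item[(iii)] If $b\theta^{2}\geq1$, CRS has expected cost $O(T^{\alpha+\varepsilon})$, where $\alpha=2+2\log_{b}\theta\in[1,2)$. On complete $b$-ary trees, every exact sampler has worst-case expected cost $\Omega(T\log T)$ if $b\theta^{2}=1$, and $\Omega(T^{\alpha})$ if $b\theta^{2}>1$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), let $k=\log T/\log(1/\vartheta)$. Pairs at distance greater than $k$ contribute at most $T\leq\chi(\theta)$ to $\chi(\vartheta)$. The other pairs contribute at most $(\vartheta/\theta)^{k}\chi(\theta)$, and $(\vartheta/\theta)^{k}\leq T^{\varepsilon}$ for $\vartheta$ close to $\theta$.

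Next, at most $(k+1)Tb^{k/2}$ ordered pairs lie at a given distance $k$. Indeed, there are $k+1$ choices for the two distances to the last common ancestor, $T$ choices for the farther vertex, and then at most $b^{k/2}$ for the nearer one. The number of pairs is also at most $T^{2}$. For any $\lambda\in(0,1]$, it follows that
\[
\chi(\vartheta)\leq T^{2-\lambda}\sum_{k\geq0}(k+1)(\vartheta b^{\lambda/2})^{k}.
\]
The series converges for $\vartheta$ close to $\theta$ whenever $b^{\lambda}\theta^{2}<1$. Taking $\lambda=1$ proves (ii). Taking $\lambda$ slightly below $2-\alpha$ proves the upper bound in (iii).

A complete $b$-ary tree of height $n$, with $b\geq2$, has $b^{n}\geq T/2$ leaves. Each is at distance $2j$ from at least $b^{j}/2$ others, for $1\leq j\leq n$. Hence $\chi(\theta)-T\geq(T/4)\sum_{j=1}^{n}(b\theta^{2})^{j}$, and Proposition \ref{prop:lower} gives the lower bounds.
\end{proof}

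\subsection{Settings and Extensions}

\subsubsection{Comparison with ERS}

CRS must be given a valid lower bound on the weights, whereas ERS uses one only in its analysis. Unlike that of ERS, its running time need not be independent of its output. The constant $K$ is very large, so our results concern the order of growth in $T$ and not practical speed. We do not know whether $\vartheta$ can be replaced by $\theta$ in Proposition \ref{prop:main}.

\subsubsection{Estimated weights}

Every weight enters CRS through a coin or through a bounded unbiased estimate. All the upper bounds therefore remain valid if each evaluation of $w_{v}$ is replaced by a fresh unbiased estimate with values in $[1,\kappa]$.

\subsubsection{Graphs with cycles}

The vertices of a graph of treewidth $k$ and maximum degree $\Delta$ can be partitioned into sets of size $O(k\Delta)$, indexed by a tree of maximum degree $O(\Delta)$, so that each edge lies within a set or joins adjacent sets \citep{DW}. Given this partition, a pairwise model on the graph with factors in $[1,\kappa]$ takes the form (\ref{eq:target}), with $\kappa$ replaced by $\kappa^{O(k\Delta^{2})}$. It can thus be sampled exactly at expected cost $O(T^{2-\lambda})$ for some $\lambda=\lambda(\kappa,k,\Delta)>0$.

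\section{Examples\label{sec:examples}}

\subsection{Conditioned random walks}

Following \citep[Section 4.1]{DDR}, take a random walk with uniform starting point and $\mathcal{N}(0,\varsigma^{2})$ steps, conditioned to remain in $[0,1]$ up to time $T$. With uniform $q_{t}$, this is (\ref{eq:target}) for $b=1$ and $\kappa=\exp\{1/(2\varsigma^{2})\}$. CRS samples the conditioned path at expected cost $O(T)$ for every $\varsigma>0$, against the $O(T^{3})$ bound for ERS.

\subsection{Conditioned branching random walks}

Now index the walk by a binary tree and condition all $T$ positions to lie in $[0,1]$. The value of $\kappa$ is unchanged. The uniqueness condition $2\theta<1$ reads $\kappa<3$, or approximately $\varsigma>0.675$. CRS has linear cost on the larger range $\kappa<3+2\sqrt{2}$, or approximately $\varsigma>0.533$. For smaller $\varsigma$, its cost is $O(T^{\alpha+\varepsilon})$ with $\alpha=2+2\log_{2}\tanh\{1/(4\varsigma^{2})\}$. The lower bounds concern the whole class (\ref{eq:target}), and leave room for faster methods tailored to this model.

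\end{document}
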